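# The Logarithmic Cost of Locally Tuned Gains in Distributed Atomic Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical timing architecture of Chen et al., each clock sets its synchronization gain from its own noise, and a supervisor that knows the whole ensemble improves the long-term stability. We ask whether dynamic local gains can replace the supervisor. We consider independent clocks with white and random walk frequency noise, ideal continuous-time links, and anonymous linear time-invariant protocols in which each clock sends $r$ signals and does not know the other clocks' noise parameters. The loss of a protocol is the worst ratio of a clock's Allan variance to that of the best weighted average, over all connected networks, all ensembles from a given catalogue, and all averaging times above a short cutoff. Let $\kappa$ be the ratio of the largest to the smallest noise corner frequency in the catalogue. We prove that the least loss is of exact order $1+(\ln\kappa)/r$. For $r=1$ it is $(c_*+o(1))\ln\kappa$ as $\kappa\to\infty$, with an explicit constant $c_*\approx0.61$. The protocols attaining these bounds use gains that depend on the graph and may be large.

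## 1 Introduction

### 1.1 Background

A clock ensemble outperforms its members only if the clocks are weighted well, and the best weights change with the averaging time. Chen et al. [1] handle this with two layers. In the lower layer, clock $i$ multiplies its consensus input by a constant $D_i$ computed from its own noise. The network then follows the weighted mean with weights proportional to $1/D_i$, although no node computes these weights. Constant gains select only one weighting vector. A supervisor, whose design uses the parameters of every clock, therefore steers the ensemble toward a second vector in the long term.

This suggests replacing $D_i$ by a filter, so that one layer meets both of the following **Requirements**.

I. **Local Tuning:** No clock is retuned when another is replaced by a clock of a different type.

II. **Uniform Stability:** At all averaging times, each clock is within a fixed factor of the least Allan variance (AVAR) of a weighted average.

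### 1.2 Main Results

We determine how far these requirements are compatible for the linear time-invariant protocols defined in Section 2.4.

| Design | Worst-case loss | Location |
|---|---|---|
| Weighted mean with constant local gains | at least $\kappa/5$ | Section 3.1 |
| Best protocol with one signal | $(c_*+o(1))\ln\kappa$ | Theorems 2, 4 |
| Best protocol with $r$ signals | of order $1+(\ln\kappa)/r$ | Theorems 1, 3 |
| Time scale designed from all parameters | at most $2$ | Section 3.1 |

The first and last rows are elementary baselines. The middle rows are the contribution. They show that a bounded loss is possible exactly when the number of signals grows at least in proportion to $\ln\kappa$.

The obstruction is a resonance. Over a wide band, the ideal weight ratio of two clock types changes like $\omega^2$. A causal filter with that slope has phase near $\pi$, so for some numbers of clocks of the two types the weights nearly cancel in their normalizing sum. We show that each transmitted signal supplies only a fixed total amount of damping, which must be spread over the band.

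### 1.3 Review of Related Studies

#### 1.3.1 Time Scale Generation

Short- and long-term stability are combined centrally in the Kalman-plus-weights algorithm [4], in multiscale time scales [5], and in explicit ensemble mean synchronization [2], including its extension to mixed ensembles [3]. These methods, like the supervisor of [1], use information on the entire ensemble. We know of no earlier bound for locally tuned dynamic gains.

#### 1.3.2 Design with Limited Information

Competitive ratios under limited model information are studied in [6,7], for other plants and costs. Trading slope against phase margin by a fractional power of $s$ is Bode's idea [8]. Related limits for growing strings appear in [9], and logarithmic numbers of controllers for a range of scalar plants appear in [10].

We also borrow three tools. These are the high-gain limit of a heterogeneous network [11], the linear fractional description of parameter dependence [12], and sum rules for compositions of positive real functions [13].

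Section 2 formulates the problem. Section 3 constructs the protocols, Section 4 proves the matching limits, and Section 5 concludes.

## 2 Problem Statement

### 2.1 Notations

The open right half-plane is $\mathbb C_+$, and $\mathbf 1$ is the all-ones vector. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. A function is *positive real* if it is analytic with nonnegative real part on $\mathbb C_+$ and is real on $(0,\infty)$.

We use two classical facts [14]. First, quotients of bounded analytic functions on $\mathbb C_+$ form a field containing $H^2$, and they have finite nontangential limits almost everywhere. Second, a positive real $\Phi$ has the Herglotz representation

$$\frac{\Phi(\sigma)}\sigma=c+\int_{[0,\infty)}\frac{d\mu(\omega)}{\sigma^2+\omega^2},\qquad c\ge0,\quad d\mu\ge\frac2\pi\operatorname{Re}\Phi(\mathrm i\omega)\,d\omega .$$

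Hence $\Phi(\sigma)/\sigma$ is nonincreasing, and for $\beta\ge2$ and $\beta\sigma_1\le\sigma_2/\beta$,

$$\frac2\pi\Big(1-\frac2{\beta^2}\Big)\int_{\beta\sigma_1}^{\sigma_2/\beta}\operatorname{Re}\Phi(\mathrm i\omega)\frac{d\omega}{\omega^2}\le\frac{\Phi(\sigma_1)}{\sigma_1}-\frac{\Phi(\sigma_2)}{\sigma_2}.\tag{1}$$

### 2.2 System Modeling

We use the continuous-time clock model of [1]. There are $N\ge2$ clocks on a connected undirected graph $\mathcal G$ with Laplacian $\mathcal L$ and neighborhoods $\mathcal A_i$. Their free-running reading deviations $h_i^0$ are independent, with two-sided frequency noise spectra

$$S_i(\omega)=a_i+b_i/\omega^2 .$$

The *type* $\theta_i=(a_i,b_i)$ belongs to a compact catalogue $\Theta\subset(0,\infty)^2$. Its *corner frequency* is $\sqrt{b_i/a_i}$. We choose the time unit so that the smallest corner frequency in $\Theta$ is $1$. The largest is denoted by $\kappa$, and $\Lambda:=\ln\kappa$. Links have no noise or delay, and no external reference is available.

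### 2.3 The Allan Variance

For stable filters $H_j$, the steady-state AVAR of $\sum_jH_jh_j^0$ is

$$\sigma^2(\tau)=\frac1\pi\int_0^\infty k(\omega\tau)\sum_j|H_j(\mathrm i\omega)|^2S_j(\omega)\,d\omega,\qquad k(u):=\frac{8\sin^4(u/2)}{u^2}.$$

In particular, $\sigma(\tau)$ is a seminorm of $(H_j)$. A free clock has AVAR $a_i/\tau+b_i\tau/3$. By [1, Corollary 1], the least AVAR of a weighted average at $\tau$ is

$$\sigma_*^2(\tau)=\Big(\sum_i\frac1{a_i/\tau+b_i\tau/3}\Big)^{-1}.$$

### 2.4 Problem Statement

In an *$r$-channel protocol*, clock $i$ sends $z_i(t)\in\mathbb R^r$ to its neighbors and produces a steered reading $h_i$ according to

$$\begin{bmatrix}z_i\\h_i\end{bmatrix}=M_i(s)\begin{bmatrix}\sum_{j\in\mathcal A_i}z_j\\h_i^0\end{bmatrix}.\tag{2}$$

Here $M_i$ is a proper real rational matrix of any order. It may depend on $\Theta$, $\mathcal G$, the degree of $i$ and $\theta_i$. It may not depend on the label $i$ or on the other clocks' types. The sum in (2) is the general linear way to treat anonymous neighbors alike.

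A protocol is *admissible* if, for every graph and every assignment of types, the loop is well posed and the transfer matrix $H$ from $h^0$ to $h$ is stable and proper with $H\mathbf 1=\mathbf 1$. The last condition says that a disturbance common to all clocks cannot be detected.

Fix a shortest averaging time $0<\tau_0\le1/\kappa$. The *loss* of a protocol is the supremum of $\sigma_i^2(\tau)/\sigma_*^2(\tau)$ over all graphs, assignments, clocks $i$ and $\tau\ge\tau_0$, where $\sigma_i^2$ is the AVAR of $h_i$. We seek the infimum $\mathcal R_r$ of the loss over admissible $r$-channel protocols.

The sharp constant is defined by

$$w(u,y):=k(u)\Big(uy+\frac3{uy}\Big),\qquad f(y):=\frac{1+y^2}4\max_{u>0}w(u,y),\qquad \frac1{c_*}:=\frac\pi2\int_0^\infty\frac{dy}{f(y)}.$$

The function $f$ is continuous and positive, and the integral converges. Numerical quadrature gives $c_*\approx0.61$.

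## 3 Distributed Control with Local Dynamic Gains

### 3.1 Modal Expansion

Let $\Sigma_1=\operatorname{diag}(a_i)$ and $\Sigma_2=\operatorname{diag}(b_i)$. As in [1], let $q_0\propto\Sigma_1^{-1}\mathbf 1$ and $q_\infty\propto\Sigma_2^{-1}\mathbf 1$ have entries summing to one. Put

$$a_*=q_0^{\sf T}\Sigma_1q_0,\qquad b_*=q_\infty^{\sf T}\Sigma_2q_\infty,\qquad E_\nu(\tau)=\Big(\tau+\frac3{\nu^2\tau}\Big)^{-1}.$$

Choose a basis $e_m$ of $\mathbf 1^\perp$ that is orthonormal for $\Sigma_1$ and orthogonal for $\Sigma_2$. Then $\mu_m^2:=e_m^{\sf T}\Sigma_2e_m\in[1,\kappa^2]$. Write $q_\infty-q_0=\sum_mc_me_m$.

**Lemma 1.** For complex $G_m$ and $q=q_0+\sum_mc_mG_me_m$,

$$\sum_i|q_i|^2S_i(\omega)=a_*+\frac{b_*}{\omega^2}+\sum_mc_m^2\Big(|G_m|^2+\frac{\mu_m^2}{\omega^2}|1-G_m|^2\Big),$$

$$\sigma_*^2(\tau)=\frac{a_*}\tau+\frac{b_*\tau}3+\sum_mc_m^2E_{\mu_m}(\tau).$$

If $\varphi\in\mathbb C\setminus[-\kappa^2,-1]$ and $D_i=a_i\varphi+b_i$, then $\sum_iD_i^{-1}\ne0$. The normalized weights $q_i\propto D_i^{-1}$ correspond to $G_m=\mu_m^2/(\mu_m^2+\varphi)$.

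**Proof.** We have $e_m^{\sf T}\Sigma_1q_0=e_m^{\sf T}\Sigma_2q_\infty=0$. Expanding the $\Sigma_1$-norm around $q_0$ and the $\Sigma_2$-norm around $q_\infty$ gives the first identity. Minimizing the AVAR over each coordinate gives the second.

With the stated $G_m$, we have $e_m^{\sf T}(\varphi\Sigma_1+\Sigma_2)q=0$ for all $m$. Thus $D_iq_i$ does not depend on $i$. Since $D_i\neq0$ and $\sum_iq_i=1$, the last claims follow. ∎

Suppose that mode $m$ uses the filter $G(s,\mu_m^2)$. With $v=\nu/\omega$ and $G=G(\mathrm i\omega,\nu^2)$, define

$$\rho(\nu,\tau):=\frac1{\pi E_\nu(\tau)}\int_0^\infty k(\omega\tau)\big(|G|^2+v^2|1-G|^2\big)\,d\omega.\tag{3}$$

By Lemma 1, the resulting time scale has AVAR at most $\max\{1,\max_m\rho(\mu_m,\tau)\}\,\sigma_*^2(\tau)$.

It is convenient to write $\rho=\int Q\,d\mathsf m$, where

$$Q=(1+v^{-2})|G|^2+(1+v^2)|1-G|^2,\qquad d\mathsf m=\frac{k(\omega\tau)v^2}{\pi E_\nu(\tau)(1+v^2)}\,d\omega.$$

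This measure satisfies

$$\mathsf m(0,\infty)\le1,\qquad d\mathsf m\le\frac4\pi\frac{d\omega}\omega.\tag{4}$$

The first bound holds because $v^2/(1+v^2)=\min_g(|g|^2+v^2|1-g|^2)$, while the best constant $g$ in (3) gives $\rho=1$. The second follows from $k(u)\max\{u,3/u\}\le4$.

**Remark (full information).** A supervisor that knows the modes can use the Kalman filters $G_m=\mu_m/(s+\mu_m)$. Then $Q\equiv2$, so its time scale loses at most a factor $2$. This is the familiar ratio of filtering to smoothing error for a random walk in white noise.

**Remark (constant gains).** Consider weights $q_i\propto1/D(\theta_i)$ with any positive function $D$, and two types with corners $1$ and $\kappa$. Let $x(\tau)$ be the ratio, between these types, of free-running AVAR divided by $D$. Optimizing over the numbers of clocks gives the Kantorovich loss $(1+x)^2/(4x)$. Since $x(1/\kappa)/x(\infty)\ge3\kappa^2/4$, the loss is at least $\sqrt3\kappa/8>\kappa/5$.

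### 3.2 Distributed Synchronization

Call $\varphi$ a *shaping function* if it is analytic on $\mathbb C_+$, continuous on the closed half-plane, real on the real axis, tends to $\infty$ at $\infty$, and omits $[-\kappa^2,-1]$.

**Lemma 2.** Let $\varphi_1,\dots,\varphi_r$ be shaping functions. Let $F_1,\dots,F_r$ be stable proper real rational filters with sum $1$, and put

$$G(s,t)=\sum_lF_l(s)\frac t{t+\varphi_l(s)}.$$

Then $\mathcal R_r\le\max\{1,\sup_{\nu\in[1,\kappa],\,\tau>0}\rho(\nu,\tau)\}$. This bound is approached by protocols that use only differences of readings and keep the variance of every $h_i-h_j$ finite.

**Proof.** Fix $\mathcal G$ and consider one channel. Put

$$\chi=\frac{\varphi}{1+\varphi},\qquad\Delta_i=a_i\chi+b_i(1-\chi),\qquad W_i=\frac{\Delta_i^{-1}}{\sum_j\Delta_j^{-1}}.$$

By Lemma 1 and compactness, $\Delta_i$ and $\sum_j\Delta_j^{-1}$ stay away from zero, uniformly on $\Theta^N$ and on the closed half-plane including $\infty$. Approximate $\chi$ uniformly by real polynomials in $(s-1)/(s+1)$, keeping $\chi(\infty)=1$. This preserves these properties and changes $W$ arbitrarily little in $H^\infty$.

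Each free clock has AVAR at most $C_{N,\Theta}\sigma_*^2$, so the AVAR ratios also change arbitrarily little. We may therefore assume that $\chi$ is rational.

Let the channel run

$$z_i=h_i^0+\gamma\frac{s+1}{s^2}\Delta_i(s)\sum_{j\in\mathcal A_i}(z_j-z_i).\tag{5}$$

Its transfer matrix is $H_\gamma=\xi(\xi I+\Delta\mathcal L)^{-1}$, where $\xi=s^2/(\gamma(s+1))$ and $\Delta=\operatorname{diag}(\Delta_i)$. The projection $\Pi=\mathbf 1W^{\sf T}$ satisfies $\Pi\Delta\mathcal L=\Delta\mathcal L\Pi=0$. By connectedness, $T=\Delta\mathcal L+\Pi$ is invertible, and

$$H_\gamma-\Pi=\xi(\xi I+T)^{-1}(I-\Pi).\tag{6}$$

The eigenvalues of $T(\infty)$ are positive. For $|s|$ beyond a radius independent of $\gamma$, the eigenvalues of $T(s)$ therefore have arguments at most $\pi/8$ in modulus, while $|\arg\xi|\le5\pi/8$. Compactness bounds (6) uniformly in that region. On bounded sets, (6) tends uniformly to zero as $\gamma\to\infty$. Thus $H_\gamma$ is stable for large $\gamma$, uniformly on $\Theta^N$.

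Frequencies above $\Omega$ contribute $O(1/(\Omega\tau^2))$ to the AVAR of (6), whereas $\sigma_*^2(\tau)\ge c_{N,\Theta}/\tau$. Letting $\gamma\to\infty$ and then $\Omega\to\infty$ shows that this AVAR is $o(\sigma_*^2(\tau))$, uniformly for $\tau\ge\tau_0$. The double zero of (6) at $s=0$ gives the differences finite variance.

Finally, run (5) for each $\varphi_l$, and steer clock $i$ to $h_i=\sum_lF_lz_i^{(l)}$. This has the form (2), and $H\mathbf 1=\mathbf 1$. Lemma 1 gives the bound. ∎

### 3.3 Design with Several Channels

Each channel is assigned one band of corner frequencies.

**Theorem 1.** For all $\Theta$, $\tau_0$ and $r$, we have $\mathcal R_r\lesssim1+\Lambda/r$.

**Proof.** Use $n=\min\{r,\max\{1,\lfloor\Lambda\rfloor\}\}$ channels. Put $\lambda=\Lambda/n$, $\delta=1/(2+\lambda)$ and $\omega_l=e^{l\lambda}$. Then $\lambda\le2+\Lambda/r$, and $\lambda\ge1$ unless $n=1$. For $1\le l\le n$, define

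$$\varphi_l(s)=\omega_ls\Big(\frac{s+\omega_{l-1}}{s+\omega_l}\Big)^{1-\delta},\qquad F_l=T_l-T_{l-1},$$

where $T_0=0$, $T_n=1$ and $T_l=\omega_l/(s+\omega_l)$ otherwise. On the closed half-plane, $|\arg\varphi_l|\le\pi-\delta\pi/2$. Hence $\varphi_l$ is a shaping function.

Fix $\nu\in[1,\kappa]$ and write $\varphi_l(\mathrm i\omega)/\nu^2=x_le^{\mathrm i\vartheta_l}$. Let $m_l$ be the point of $[\omega_{l-1},\omega_l]$ nearest to $\omega$. Since $\delta\lambda\le1$,

$$x_l\asymp\frac{\omega m_l}{\nu^2},\qquad \frac{d\ln x_l}{d\ln\omega}\ge1.$$

The value of $Q$ for channel $l$ alone is $A_l^2B_l$, where

$$A_l^2=\frac{1+v^{-2}+x_l^2(1+v^2)}{(1+x_l)^2},\qquad B_l=\frac{(1+x_l)^2}{|1+x_le^{\mathrm i\vartheta_l}|^2}.$$

Put $d_l(y)=\max\{1,\omega_{l-1}/y,y/\omega_l\}$. Then

$$A_l\lesssim1+\min\Big\{\frac\omega\nu,\frac\nu{m_l}\Big\}+\min\Big\{\frac\nu\omega,\frac{m_l}\nu\Big\}\lesssim d_l(\omega)^{1/2}.$$

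Also $|F_l(\mathrm i\omega)|\le1/d_l(\omega)$, except in the two end cases $l=1,\ \omega<1$ and $l=n,\ \omega>\kappa$. In those cases $|F_l|\le1$, and the first estimate gives $A_l\lesssim1$.

Thus $g_l:=|F_l|A_l$ satisfies $\sum_lg_l\lesssim1$, by summing geometric series. Since $\sqrt Q$ is a norm of $(G,1-G)$, the triangle and Cauchy–Schwarz inequalities give

$$Q\le\Big(\sum_lg_l\sqrt{B_l}\Big)^2\lesssim\sum_lg_lB_l.$$

Outside the resonant set $U_l=\{\omega:1/2\le x_l\le2\}$, we have $B_l\le9$. On $U_l$, we have $B_l\lesssim((1-x_l)^2+\delta^2)^{-1}$. Therefore $\int_{U_l}B_l\,d\omega/\omega\lesssim1/\delta$.

On $U_l$ we also have $\omega m_l\asymp\nu^2$, which implies $d_l(\omega)\gtrsim d_l(\nu)^2$. Hence $g_l\lesssim1/d_l(\nu)$ there. This remains true in the two end cases, where resonance forces $\nu\asymp1$ or $\nu\asymp\kappa$, respectively, so that $d_l(\nu)\asymp1$.

By (4),

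$$\rho\lesssim1+\frac1\delta\sum_l\frac1{d_l(\nu)}\lesssim1+\frac\Lambda r.$$

Lemma 2 completes the proof. ∎

### 3.4 Optimal Design with One Channel

For $G=t/(t+s^2p(s)^2)$, formula (3) becomes

$$\rho(\nu,\tau)=\frac1\pi\int_0^\infty w\Big(\frac{\nu\tau}v,v\Big)\frac{v^2+|p|^4}{|v^2-p^2|^2}\,dv,\qquad p=p(\mathrm i\nu/v).\tag{7}$$

If $p\approx y-\mathrm i\eta$ with $\eta$ small, the resonance at $v=y$ costs about $f(y)/\eta$. We choose $p$ to make this cost constant over the band.

**Theorem 2.** As $\kappa\to\infty$, we have $\mathcal R_1\le(c_*+o(1))\Lambda$, uniformly in $\Theta$ and $\tau_0$.

**Proof.** Fix $\varepsilon\in(0,1)$. Choose a smooth positive nonincreasing function $Y$ on $\mathbb R$, with $Y'$ compactly supported, such that

$$\frac\pi2|Y'|\ge\frac{1-\varepsilon}{c_*}f(Y)\quad\text{on }[0,1].$$

Such a function exists. Indeed, the solution of $\frac\pi2Y'=-(1-\varepsilon/2)f(Y)/c_*$ needs time greater than $1$ to pass from $\infty$ to $0$, and a piece of it can be smoothed and extended. Define

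$$p(s)=Y(\infty)+\int_{\mathbb R}\frac{-Y'(x)}{1+s^2e^{-2\Lambda x}}\,dx,\qquad\varphi=s^2p^2.$$

The function $sp(s)$ is positive real. As a Cauchy integral with smooth density, $p$ is continuous on the closed half-plane including $\infty$. Constants below may depend on $Y$.

For $\omega=e^{\Lambda x_0}$, the Plemelj formula gives

$$p(\mathrm i\omega)=Y(x_0)+\frac{\mathrm i\pi}{2\Lambda}Y'(x_0)+O(\Lambda^{-2}),\tag{8}$$

uniformly in $x_0$, with a real error term. To see this, put $\xi=\Lambda(x-x_0)$. The principal value kernel is $1_{\xi>0}+\operatorname{sgn}(\xi)/(e^{2|\xi|}-1)$. Its first term gives $Y(x_0)-Y(\infty)$. Its second is odd and gives $O(\Lambda^{-2})$.

In $\mathbb C_+$, the function $\varphi$ omits the negative axis. For large $\Lambda$, a boundary value in $[-\kappa^2,-1]$ would require $Y'(x_0)=0$ with $x_0$ within $O(1/\Lambda)$ of $[0,1]$. This is impossible, so $\varphi$ is a shaping function.

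Let $\nu=e^{\Lambda x}$ with $x\in[0,1]$. Put $y=Y(x)$ and $\eta=\pi|Y'(x)|/(2\Lambda)$. For $v$ outside $V=[Y(\infty)/2,\,2Y(-\infty)]$, the function

$$Q=\frac{(1+v^2)(v^2+|p|^4)}{|v^2-p^2|^2}$$

is bounded. By (4), these $v$ contribute $O(1)$ to $\rho$. On $V$, (8) gives

$$v-p(\mathrm i\nu/v)=v-y+\frac{Y'(x)\ln v}\Lambda+\mathrm i\eta+O(\Lambda^{-2}).$$

The error is $o(\eta)$. Hence $\eta\,dv/(\pi|v-p|^2)$ is an approximate identity at $y$, uniformly in $x$. Bounding $w$ in (7) by its maximum over the first argument, we obtain, for all $\tau$,

$$\rho\le(1+o(1))\frac{f(y)}\eta+O(1)\le\frac{c_*+o(1)}{1-\varepsilon}\Lambda.$$

Apply Lemma 2 and let $\varepsilon\to0$. ∎

## 4 Limits of Locally Tuned Timing

Throughout this section, an admissible $r$-channel protocol has finite loss $R$. We assume neither symmetric coupling nor synchronization. For identical clocks, $H\mathbf 1=\mathbf 1$ and Cauchy–Schwarz give $R\ge1$.

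### 4.1 Large Ensembles of Two Types

The next lemma shows that the weight of one clock type depends rationally, with degree at most $r$, on the composition of the ensemble. Put

$$\zeta(\tau)=\max\Big\{1+\frac{\tau^2}3,\ 1+\frac3{(\kappa\tau)^2}\Big\}.$$

**Lemma 3.** There are a positive real function $\Psi$ with $\Psi(\sigma)\le r\sigma$ for $\sigma>0$ and, for almost every $\omega>0$, a rational function $G(\mathrm i\omega,\cdot)$ of degree at most $r$, with the following properties.

(a) The quantity (3) satisfies $\rho(\nu,\tau)\le R\zeta(\tau)$ for all $\nu>0$ and $\tau\ge1/\kappa$.

(b) Let $J(\omega)=\int_0^\infty(|G|^2/v^2+|1-G|^2)\,dv$, where $G=G(\mathrm i\omega,\omega^2v^2)$. For $1\le\sigma_1\le\sigma_2\le\kappa$,

$$\int_{\sigma_1}^{\sigma_2}J(\omega)\frac{d\omega}\omega\lesssim R\Big(1+\ln\frac{\sigma_2}{\sigma_1}\Big).\tag{9}$$

(c) We have $G(\mathrm i\omega,0)=0$ and $G(\mathrm i\omega,\infty)=1$. The poles, with multiplicity, are $-\psi_j^2$ with $\operatorname{Re}\psi_j>0$, and

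$$\Psi(\mathrm i\omega)=\sum_j\frac{\mathrm i\omega\psi_j}{\mathrm i\omega+\psi_j}.$$

(d) If $r=1$, then $G=t/(t+\psi^2)$ and $\Psi=s\psi/(s+\psi)$ for a positive real function $\psi$.

**Proof.** *Finite ensembles.* Take the complete graph on $N$ clocks. Let $n$ of them have a type $(a,a)\in\Theta$ and the other $N-n$ a type $(b/\kappa^2,b)\in\Theta$, where $0<n<N$. Call these types 1 and 2, and put $Z=\sum_jz_j$.

Well-posedness for ensembles of a single type allows us to solve (2) as

$$z_i=A_\theta Z+B_\theta h_i^0,\qquad h_i=C_\theta Z+C'_\theta h_i^0.$$

Here $A_\theta$ is $r\times r$, and no coefficient depends on $n$. The total weight of the type 1 clocks in the output of a type 2 clock is

$$G_N=nC_2\big(I-NA_2-n(A_1-A_2)\big)^{-1}B_1.$$

By Cramer's rule, this is a ratio of polynomials of degree at most $r$ in $n$. The same holds in the variable $t=bn/(a(N-n))$.

The total weight of the type 2 clocks is $1-G_N$. Apply Cauchy–Schwarz within each type, and use $\sigma_*^2\le(a/n)\zeta E_{\sqrt t}$. For $\tau\ge1/\kappa$, this gives

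$$\frac1\pi\int_0^\infty k(\omega\tau)\Big[(1+\omega^{-2})|G_N|^2+\frac t{\omega^2}|1-G_N|^2\Big]d\omega\le R\zeta(\tau)E_{\sqrt t}(\tau).\tag{10}$$

We have $E_{\sqrt t}\le1/\tau$ and $\int_1^2k(\omega\tau)\,d\tau\gtrsim\omega^2/(1+\omega^2)^2$. Integrating (10) over $\tau\in[1,2]$ therefore bounds $G_N/(s+1)$ in $H^2$, uniformly in $N$ and $t$.

*Passage to the limit.* For each rational $t>0$, choose attainable values $t_N\to t$. Along a diagonal subsequence, $G_N(\cdot,t_N)/(s+1)$ converges weakly in $H^2$, and hence pointwise in $\mathbb C_+$, to a function $G(\cdot,t)/(s+1)$. Inequality (10) survives by weak lower semicontinuity. For each $s\in\mathbb C_+$, the values $G(s,t)$ are bounded in $t$.

Any $2r+2$ of the rows $(t^j,\ t^jG(s,t))_{0\le j\le r}$ have zero determinant, because this is true before the limit. Let $\mathbb F$ be the field of quotients of bounded analytic functions on $\mathbb C_+$ that are real on the real axis. These rows then lie in a hyperplane over $\mathbb F$.

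Consequently $G=P_1/P_0$ for all but finitely many rational $t>0$, where $P_0,P_1\in\mathbb F[t]$ have degree at most $r$. We may take them coprime, with $P_0$ monic, and choose a Bézout identity $V_0P_0+V_1P_1=1$ in $\mathbb F[t]$.

Exclude the discrete set of poles of the coefficients of these four polynomials. For the remaining $s$, the polynomials $P_0(s,\cdot)$ and $P_1(s,\cdot)$ have no common root. Since $G(s,\cdot)$ is bounded on a dense subset of $(0,\infty)$, the polynomial $P_0(s,\cdot)$ has no root in $[0,\infty)$. Write its roots as $-\psi_j(s)^2$ with $\operatorname{Re}\psi_j>0$, and define

$$\Psi(s)=\sum_j\frac{s\psi_j(s)}{s+\psi_j(s)}.$$

This symmetric function of the roots is analytic off the excluded set and is real on the real axis. Each summand equals $(1/s+1/\psi_j)^{-1}$ and so has positive real part. The isolated singularities are therefore removable. Since $|\psi_j/(\sigma+\psi_j)|<1$, we have $\Psi(\sigma)\le r\sigma$.

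*Boundary values.* For almost every $\omega$, all coefficients have finite nontangential limits and the Bézout identity persists. Define $G(\mathrm i\omega,t)$ for all $t$ by the limiting quotient. Fatou's lemma extends (10) to every $t>0$, which gives (a).

Multiply (a) by $E_\nu(\tau)/\nu^2$ and integrate over $\nu$. Since $\int_0^\infty E_\nu\,d\nu/\nu^2=\pi/(2\sqrt3)$,

$$\int_0^\infty k(\omega\tau)J(\omega)\frac{d\omega}\omega\le\frac{\pi^2}{2\sqrt3}R\zeta(\tau).\tag{11}$$

Integrate against $d\tau/\tau$ over $[1/\sigma_2,3/\sigma_1]$, where $\zeta\le4$. For each $\omega\in[\sigma_1,\sigma_2]$, the product $\omega\tau$ covers $[1,3]$. This proves (b).

By (11), $J$ is finite almost everywhere. This forces $G(\mathrm i\omega,0)=0$ and $G(\mathrm i\omega,\infty)=1$, and it excludes poles in $[0,\infty)$. Continuity of the roots of a monic polynomial now gives (c). If $r=1$, there is exactly one root. The function $\psi_1$ extends across the excluded set as $\Psi$ did, which gives (d). ∎

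### 4.2 A Sum Rule for Several Channels

**Lemma 4.** For almost every $\omega>0$,

$$\frac1{J(\omega)}\le\frac{16}\pi\frac{\operatorname{Re}\Psi(\mathrm i\omega)}\omega.\qquad\text{Consequently,}\qquad\int_0^\infty\frac{d\omega}{\omega J(\omega)}\le8r.$$

**Proof.** Fix $\omega$. The even rational function $F(v)=G(\mathrm i\omega,\omega^2v^2)$ has poles $\pm z_j$, where $z_j=\mathrm i\psi_j/\omega$ lies in the upper half-plane. Put

$$g(v)=1-F(v)+\frac{\mathrm iF(v)}v,\qquad b(v)=\prod_j\frac{v+z_j}{v+\bar z_j}.$$

The cross term in $|g|^2$ is odd, so $\int_{\mathbb R}|g|^2dv=2J$. Moreover,

$$\int_{\mathbb R}\frac{g}{v-\mathrm i}\,dv=\mathrm i\pi,\qquad\int_{\mathbb R}\frac{gb}{v-\mathrm i}\,dv=0.$$

The first identity follows from $g/(v-\mathrm i)=1/(v-\mathrm i)-F/v$, since $F/v$ is odd. In the second, the integrand is analytic in the lower half-plane and is $O(v^{-2})$.

Let $\alpha=\overline{b(-\mathrm i)}$. Since $|b|=1$ on $\mathbb R$, Cauchy–Schwarz and the Poisson formula give

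$$\pi^2\le2J\int_{\mathbb R}\frac{|1-\alpha b|^2}{1+v^2}\,dv=2\pi J(1-|\alpha|^2).$$

Using $|z_j+\mathrm i|^2\ge1+|z_j|^2\ge|z_j-1|^2/2$, we obtain

$$1-|\alpha|^2\le\sum_j\frac{4\operatorname{Im}z_j}{|z_j+\mathrm i|^2}\le8\sum_j\frac{\operatorname{Im}z_j}{|z_j-1|^2}=8\frac{\operatorname{Re}\Psi(\mathrm i\omega)}\omega.$$

This proves the first claim. Finally, (1) and $0\le\Psi(\sigma)/\sigma\le r$ give $\int_0^\infty\operatorname{Re}\Psi(\mathrm i\omega)\,d\omega/\omega^2\le\pi r/2$. ∎

**Theorem 3.** For all $\Theta$, $\tau_0$ and $r$, we have $\mathcal R_r\gtrsim1+\Lambda/r$.

**Proof.** By Cauchy–Schwarz, (9) and Lemma 4,

$$\Lambda^2\le\int_1^\kappa J\frac{d\omega}\omega\int_1^\kappa\frac{d\omega}{\omega J}\lesssim rR(1+\Lambda).$$

Combine this with $R\ge1$. ∎

### 4.3 The Sharp Constant for One Channel

**Theorem 4.** As $\kappa\to\infty$, we have $\mathcal R_1\ge(c_*-o(1))\Lambda$, uniformly in $\Theta$ and $\tau_0$.

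**Proof.** Put $p=\psi/s$, with $\psi$ from Lemma 3(d). Then (7) applies, and $p(\sigma)$ is positive and nonincreasing. We divide $[1,\kappa]$ into intervals according to the value of $p(\sigma)$ and bound the logarithmic length $\ell$ of each. Fix $M\ge2$.

*Extreme values.* Let $[\sigma_1,\sigma_2]\subset[1,\kappa]$ be an interval on which $p\ge M$, or one on which $p\le1/M$. Then $\Psi(\sigma)/\sigma=p/(1+p)$ varies on it by at most $1/M$.

By (1) with $\beta=2$ and Lemma 4, the integral of $1/(\omega J)$ over $[2\sigma_1,\sigma_2/2]$ is at most $16/M$. Cauchy–Schwarz and (9) give $(\ell-\ln4)_+^2\lesssim R(1+\ell)/M$. Hence

$$\ell\lesssim1+R/M.\tag{12}$$

*Intermediate values.* Divide $[1/M,M]$ into finitely many intervals $[y,(1+\varepsilon)y]$, with $\varepsilon$ small. Let $\mathcal I=[\sigma_1,\sigma_2]\subset[1,\kappa]$ be the set where $y\le p(\sigma)\le(1+\varepsilon)y$.

Let $u_y$ maximize $w(\cdot,y)$. These maximizers lie in a compact subset of $(0,\infty)$ depending only on $M$. Choose $\beta=\beta(M,\varepsilon)\ge2$ so large that

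$$2/\beta^2\le\varepsilon,\qquad\beta u_y\ge1,\qquad\zeta\le1+\varepsilon\ \text{ on }[\beta u_y/\kappa,\ u_y/\beta].$$

Put $\mathcal I'=[2\beta\sigma_1,\sigma_2/(2\beta)]$. Call $\omega\in\mathcal I'$ *good* if $|p(\mathrm i\omega)-y|\le3\varepsilon y$.

We first show that the remaining points of $\mathcal I'$ have logarithmic measure $O(1/\varepsilon)$. Let $\mathsf C(z)=(z-1)/(z+1)$. By the Schwarz lemma,

$$U_\sigma(s)=\frac{\mathsf C(\psi(s)/\psi(\sigma))}{\mathsf C(s/\sigma)}$$

is analytic and bounded by $1$, with $U_\sigma(\sigma)=1+\sigma p'(\sigma)/p(\sigma)$. The Poisson formula gives

$$\frac1\pi\int_{\mathbb R}|U_\sigma(\mathrm i\omega)-1|^2\frac{\sigma\,d\omega}{\sigma^2+\omega^2}\le-\frac{2\sigma p'(\sigma)}{p(\sigma)}.$$

The right side has integral at most $2\varepsilon$ against $d\sigma/\sigma$ over $\mathcal I$.

Suppose that $\omega\in\mathcal I'$ is not good and $\sigma\in[\omega/2,2\omega]$. Then $|p(\mathrm i\omega)/p(\sigma)-1|\ge\varepsilon$, and so

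$$|U_\sigma(\mathrm i\omega)-1|=\Big|\mathsf C\Big(\frac{\mathrm i\omega}\sigma\frac{p(\mathrm i\omega)}{p(\sigma)}\Big)-\mathsf C\Big(\frac{\mathrm i\omega}\sigma\Big)\Big|\gtrsim\varepsilon.$$

Tonelli's theorem gives the asserted bound. The good set therefore has logarithmic measure at least $\ell-C_1$, where $C_1=C_1(M,\varepsilon)$.

Next put $\eta(\omega)=-\operatorname{Im}p(\mathrm i\omega)=\operatorname{Re}\psi(\mathrm i\omega)/\omega$, which is positive almost everywhere. By (1),

$$\int_{\mathcal I'}\eta\,\frac{d\omega}\omega\le\frac\pi2\frac{\varepsilon y}{1-\varepsilon}.\tag{13}$$

Apply Lemma 3(a) at $\tau=u_yy/\nu$, and integrate against $d\nu/\nu$ over $\nu/y\in[\beta\sigma_1,\sigma_2/\beta]$. Insert (7), substitute $\nu=\omega v$, and keep only good $\omega$ and $|v-y|\le\sqrt\varepsilon\,y$.

In the next two displays, $o(1)$ refers to $\varepsilon\to0$ with $M$ fixed. On the retained set,

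$$w(u_yy/v,v)\frac{v^2+|p|^4}{|v+p|^2}=(1+o(1))f(y),\qquad\frac1\pi\int\frac{dv}{|v-p|^2}=\frac{1-o(1)}\eta.$$

It follows that

$$(1+\varepsilon)R\ell\ge(1-o(1))f(y)\int_{\rm good}\frac{d\omega}{\omega\eta}.\tag{14}$$

Combine (13) and (14) by Cauchy–Schwarz, and use $(\ell-C_1)_+^2\ge\ell(\ell-2C_1)$. This yields

$$\ell\le2C_1+(1+o(1))\,R\,\frac\pi2\frac{\varepsilon y}{f(y)}.$$

*Summation.* The terms $\varepsilon y/f(y)$ form a Riemann sum for $\int_{1/M}^Mdy/f$. Adding the two intervals bounded in (12), we obtain

$$\Lambda\le R\Big(\frac1{c_*}+o(1)+\frac CM\Big)+C_2(M,\varepsilon),$$

with $C$ absolute. Let $\kappa\to\infty$, then $\varepsilon\to0$, and then $M\to\infty$. ∎

**Corollary 1.** In the setting of Section 2,

$$\mathcal R_r\asymp1+\frac{\ln\kappa}r,\qquad\lim_{\kappa\to\infty}\frac{\mathcal R_1}{\ln\kappa}=c_*.$$

The lower bounds already hold for complete graphs and two known clock types, with only the numbers of each type unknown.

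**Proof.** Combine Theorems 1–4. The lower bounds used only the ensembles of Lemma 3 and ensembles of identical clocks. ∎

**Illustrative Example.** In Table 1 of [1], clocks 4 and 7 have the extreme corner frequencies, about $1.9\times10^{-3}$ and $1.7\times10^{-4}$ rad/s. Thus $\kappa\approx11.5$. For this catalogue, every constant local gain rule loses a factor of about $2.5$ or more on some ensemble, which already exceeds the bound $2$ for a fully informed time scale. Theorems 2 and 4 are asymptotic and should not be read as numerical predictions at such a small spread.

## 5 Conclusion

Dynamic local gains reduce the loss of constant gains from at least order $\kappa$ to $(c_*+o(1))\ln\kappa$, and no anonymous linear time-invariant protocol with one signal does asymptotically better. With $r$ signals, the least loss has order $1+(\ln\kappa)/r$. Within this class, matching a fully informed time scale up to a constant therefore requires, and is achieved with, order $\ln\kappa$ signals per clock.

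The lower bounds use arbitrarily large ensembles. They do not cover time-varying or nonlinear protocols, including those that exchange noise parameters as data and then retune. The upper bounds assume ideal links and do not limit gain or filter order. The sharp constants for $r\ge2$, and the loss under link noise and delay, remain open.
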